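\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\C}{\mathbb C}
\newcommand{\sG}{\mathbb G}\newcommand{\sA}{\mathbb A}\newcommand{\sB}{\mathbb B}
\newcommand{\sM}{\mathbb M}\newcommand{\sU}{\mathbb U}\newcommand{\sV}{\mathbb V}
\newcommand{\sI}{\mathbb I}\newcommand{\sS}{\mathbb S}\newcommand{\sP}{\mathbb P}
\newcommand{\sF}{\mathbb F}\newcommand{\sH}{\mathbb H}\newcommand{\sY}{\mathbb Y}
\newcommand{\TN}{\mathbb T_N}
\newcommand{\ve}{\boldsymbol e}\newcommand{\vy}{\boldsymbol y}\newcommand{\vz}{\boldsymbol z}
\newcommand{\eps}{\epsilon}
\newcommand{\Nmax}{\mathcal N_{\max}}
\newcommand{\Nav}{\mathcal N_{\mathrm{av}}}
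\newcommand{\Nsl}{\mathcal N_{\mathrm{Sl}}}

\title[Worst-Case Approximation of Time-Limited Characters]{Worst-Case Approximation of Time-Limited Characters: Effective Dimensionality and the Suboptimality of the Slepian Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The leading eigenfunctions of a time-frequency limiting operator span the best subspace for representing the characters of a band on average. We ask how many dimensions are needed when the subspace is arbitrary and \emph{every} character in the band must have relative squared error at most $\eps$. We find the leading term for relatively compact bands along F\o lner sequences in noncompact, second countable, locally compact abelian groups. For time and frequency intervals on $\R$, and on $\Z$ with half-bandwidth bounded away from $\frac12$, we determine the answer to within $O(\log(1/\eps))$, uniformly in $\eps<\frac12$ and in the time-frequency area $c$. For fixed $\eps$ it is $(1-\eps)c+O(1)$, with no $\log c$ term. For $\eps=c^{-\alpha}$ with fixed $\alpha\ge1$, it exceeds $c$ by $(\alpha-\frac12+o(1))\pi^{-2}\log^2c$. On $\Z$, the corresponding coefficient is $\alpha-1$ for the average error and $\alpha$ for the worst-case error of the Slepian basis. In this regime the Slepian basis is therefore not optimal, and a basis of pure sinusoids attains the optimal coefficient.
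\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the number of degrees of freedom of a sinusoid of unknown frequency. We begin with the classical form of the problem.

\subsection{Subspace models for sinusoids}

Write $\omega(t)=e^{2\pi it}$, and let $\ve_f=(\omega(kf))_{k=0}^{N-1}\in\C^N$ be a sampled sinusoid. As $f$ ranges over $[-W,W]$, these vectors stay close to a subspace of dimension about $c=2NW$. The usual choice is the span of the leading discrete prolate spheroidal sequences (DPSSs), also called the Slepian basis \cite{Sl}. It minimizes the squared error averaged over $f$ \cite{DW}. Zhu and Wakin extended this fact to the characters of a locally compact abelian group \cite[Theorem 4]{ZW}.

\subsection{From the average case to the worst case}

A receiver that must cancel an interfering tone cannot assume that its frequency is typical. It needs a subspace that works for every $f$ in the band. Davenport and Wakin observed that the Slepian basis does worst near the band edges \cite{DW}. Guarantees for all $f$ were later obtained for this basis and for fast substitutes \cite{ZW2,RO}. In particular, \cite[Theorem 6]{ZW} states that
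\begin{equation}\label{eq:old}
2NW+O(\log N\log(1/\eps))
\end{equation}
DPSSs give relative squared error at most $\eps$ throughout the band. Question 5 of \cite{ZW} asks what the same eigenfunction basis achieves on other groups.

These results choose the basis first. We ask instead: \emph{What is the least dimension of any subspace that represents every character in the band, and does the Slepian basis attain it?}

For the unit energy ball of band-limited signals, the analogous question reduces to counting eigenvalues \cite{LP}, \cite[Proposition 1]{ZW}. That count is well understood, from the asymptotic formula of Landau and Widom \cite{LW} to the uniform estimates in \cite{BK,KRD,KL,GHM}. The set of characters is not an ellipsoid, so this reduction does not apply. Averaging over the band gives a lower bound and the Slepian basis gives an upper bound. We will see that for $\eps=c^{-\alpha}$, $\alpha\ge1$, neither has the correct second term. To our knowledge that term has not been determined before.

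\subsection{Contribution and paper organization}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:groups} finds the leading term along F\o lner sequences in general groups. Section~\ref{sec:int} contains the main result, a two-term formula for intervals on $\R$ and on $\Z$ (with $W$ bounded away from $\frac12$) whose error does not depend on $c$. It removes the dependence on $N$ from the second term of \eqref{eq:old} and identifies the sharp constant. We then compare the optimum with the Slepian basis and give an application to sampling. Proofs of the theorems are in the appendices.

The tools are classical. The lower bound is a dimension count in the spirit of Landau \cite{La}, carried out with a Bernstein--Szeg\H o weight \cite{Sz} designed for the problem. The quadrature nodes of the same kind of weight (see \cite{Cl}) give the upper bound when $\eps c$ is bounded. For large $\eps c$ we augment a partial discrete Fourier transform (DFT) basis, as in \cite{RO}, by rational approximation of a Cauchy kernel, as in \cite{BT,KRD}. The sharp constant there comes from a lemma of Ganelius \cite{Ga}, and the factor $1-\eps$ from a variant of smooth periodization \cite{Wi}.

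\section{Preliminaries}\label{sec:pre}

\subsection{Time-frequency limiting on groups}

Let $\sG$ be a second countable, locally compact abelian group, written additively, with characters $\chi_\xi$, $\xi\in\widehat\sG$. Both Haar measures are denoted by $|\cdot|$ and are normalized so that Parseval's identity holds. For $\sA\subset\sG$ and $\sB\subset\widehat\sG$ of finite measure, with $|\sA|>0$, the time-frequency limiting operator on $L_2(\sA)$ is defined by
\[
\langle\mathcal O_{\sA,\sB}\,x,x\rangle=\int_\sB|\widehat x(\xi)|^2\,d\xi .
\]
It is a positive contraction with trace $|\sA||\sB|$. The span $\sU_n$ of its first $n$ eigenfunctions is the \emph{Slepian subspace}.

\subsection{Three notions of effective dimensionality}

For a subspace $\sM\subset L_2(\sA)$ with orthogonal projection $P_\sM$, let
\[
E_\sM(\xi)=|\sA|^{-1}\,\|\chi_\xi-P_\sM\chi_\xi\|^2_{L_2(\sA)} .
\]
For relatively compact $\sB$ we define
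\[
\Nmax=\Nmax(\sA,\sB,\eps)=\min\Big\{\dim\sM:\ \sup_\sB E_\sM\le\eps\Big\}.
\]
This is the least $n$ for which the normalized characters of $\sB$ have Kolmogorov $n$-width at most $\sqrt\eps$. When $\sB$ is an interval, we compare it with
\[
\Nav=\min\Big\{\dim\sM:\ \frac1{|\sB|}\int_\sB E_\sM\le\eps\Big\},\qquad
\Nsl=\min\Big\{n:\ \sup_\sB E_{\sU_n}\le\eps\Big\}.
\]
Clearly $\Nav\le\Nmax\le\Nsl$.

\subsection{Known results}

We use three results from the literature.
\begin{itemize}
\item \emph{Mean-squared optimality} \cite[Theorem 4]{ZW}. Among subspaces of dimension $n$, the subspace $\sU_n$ minimizes $\int_\sB E_\sM$.
\item \emph{The large sieve} \cite{Mo}. If the points $f_j$ are $d$-separated modulo $1$, then
\[
\sum_j\Big|\sum_{k=0}^{N-1}a_k\,\omega(kf_j)\Big|^2\le(N+d^{-1})\sum_k|a_k|^2 .
\]
\item \emph{Ganelius's lemma} \cite{Ga}, in the form of \cite[Theorem 2.6]{TOS} with exponent $\frac14$. There is an absolute constant $C$ such that, for every $n\ge1$, some $a_1,\dots,a_n>0$ satisfy
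\begin{equation}\label{eq:gan}
s^{1/4}\prod_{k=1}^n\Big|\frac{s-a_k}{s+a_k}\Big|\le Ce^{-\pi\sqrt n/2}\qquad(0\le s\le1).
\end{equation}
\end{itemize}

\section{Worst-Case Dimensionality on Locally Compact Abelian Groups}\label{sec:groups}

Borel sets $\sA_k\subset\sG$ of finite positive measure form a \emph{F\o lner sequence} if $|\sA_k\setminus(\sA_k+g)|/|\sA_k|\to0$ for every $g\in\sG$. This is the standard hypothesis in limit theorems of Szeg\H o type; see \cite{NP}.

\begin{thm}\label{thm:group}
Let $\sG$ be noncompact, let $(\sA_k)$ be a F\o lner sequence, and let $\sB\subset\widehat\sG$ have compact closure $\overline\sB$. For every $\eps\in(0,1)$,
\[
\lim_{k\to\infty}\frac{\Nmax(\sA_k,\sB,\eps)}{|\sA_k|}=(1-\eps)\,|\overline\sB| .
\]
\end{thm}

Appendix~\ref{app:group} contains the proof. The closure matters: a countable band has $\mathcal O_{\sA,\sB}=0$, yet its characters may need a number of dimensions proportional to $|\sA|$.

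\section{Worst-Case Dimensionality for Intervals}\label{sec:int}

\subsection{A two-term formula}

Fix $W_0\in(0,\frac12)$. We consider two settings.
\begin{itemize}
\item \emph{Discrete time:} $\sG=\Z$, $\sA=\{0,\dots,N-1\}$ and $\sB=[-W,W]$, with $0<W\le W_0$.
\item \emph{Continuous time:} $\sG=\R$, and $\sA,\sB$ are compact intervals of positive length.
\end{itemize}
Put $c=|\sA||\sB|$ and $L=\log(e/\eps)$, and write $\log_+=\max(\log,0)$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1{\pi^2}\int_L^{\max(c,L)}\log_+\frac1{\eps r}\,\frac{dr}r
=\frac1{2\pi^2}\Big(\log^2\frac1{\eps L}-\log_+^2\frac1{\eps\max(c,L)}\Big).
\end{equation}
Here we used $\eps L\le1$. From now on $C$ and the implied constants depend only on $W_0$, unless stated otherwise. In continuous time they are absolute.

\begin{thm}\label{thm:main}
In both settings, for all $c>0$ and $0<\eps<\frac12$,
\begin{equation}\label{eq:main}
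\big|\,\Nmax-(1-\eps)c-\Lambda\,\big|\le CL .
\end{equation}
Moreover, there is a subspace $\sM$ with $\sup_\sB E_\sM\le\eps$ that is spanned by at most $c+\Lambda+CL$ characters. Their frequencies lie within $CL/|\sA|$ of $\sB$.
\end{thm}

The proof occupies Appendices~\ref{app:weight} and~\ref{app:main}. We have not tried to optimize $C$.

\begin{remark}
When $\eps c\ge1$, formula \eqref{eq:main} reads
\[
\Nmax=(1-\eps)c+\frac1{2\pi^2}\log^2\frac1{\eps L}+O(L).
\]
For fixed $\eps$ the correction is bounded as $c\to\infty$. The $\log c$ term of the eigenvalue count \cite{LW} does not appear.
\end{remark}

\subsection{Application: Signal representation}

The next result measures how far the Slepian basis is from optimal when the tolerance is polynomially small.

\begin{thm}\label{thm:slep}
In discrete time, fix $\alpha\ge1$ and let $\eps=c^{-\alpha}$. As $c\to\infty$ with $W\le W_0$,
\[
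\frac{\Nav-c}{\pi^{-2}\log^2c}\to\alpha-1,\qquad
\frac{\Nmax-c}{\pi^{-2}\log^2c}\to\alpha-\frac12,\qquad
\frac{\Nsl-c}{\pi^{-2}\log^2c}\to\alpha .
\]
The third limit also holds for $0<\alpha<1$.
\end{thm}

The proof is in Appendix~\ref{app:slep}. For $\alpha\ge1$, upgrading an average guarantee to a uniform one therefore costs the Slepian basis asymptotically twice as many extra dimensions as necessary. For $0<\alpha<1$ the gap is polynomial. The Slepian basis needs more than $c$ vectors for large $c$, while $c-c^{1-\alpha}+O(\log^2c)$ suffice.

\begin{remark}
The following heuristic is not used in the proofs, but it explains the $\frac12$. Measure the distance $r$ from the band edges in units of $1/N$. Reducing the total error on the scale $[r,er]$ to $\eta$ costs about $\pi^{-2}\log(1/\eta)$ dimensions. The Slepian basis uses the same $\eta$ on every scale, so the error per frequency is about $\eta/r$ and peaks at the edges. A uniform guarantee needs only $\eta=\eps r$, which leads to \eqref{eq:Lambda}. A similar gain from tapering is known in rational approximation \cite{TNW}.
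\end{remark}

\subsection{Application: Uniform recovery of band-limited signals}

Exchanging time and frequency turns Theorem~\ref{thm:main} into a statement about measurements.

\begin{cor}
Let $0<\eps<\frac12$. Suppose that every $x\in L_2(\R)$ with spectrum in $[-\frac12,\frac12]$ must be estimated from $n$ fixed continuous linear measurements, with
\[
\sup_{|t|\le c/2}|x(t)-\widetilde x(t)|^2\le\eps\|x\|_2^2 .
\]
The least possible $n$ is $(1-\eps)c+\Lambda+O(L)$. If $\eps\le1/c$, point samples attain this number to within $O(L)$.
\end{cor}

\begin{proof}
Take $\sA=[-\frac12,\frac12]$, so that $x(t)=\langle\widehat x,\chi_{-t}\rangle$. Making $n$ measurements amounts to observing $P_\sM\widehat x$ with $\dim\sM\le n$, and point samples correspond to spans of characters. The estimate $\langle P_\sM\widehat x,\chi_{-t}\rangle$ has squared error at most $E_\sM(-t)\|x\|_2^2$. Conversely, the signal with $\widehat x=\chi_{-t}-P_\sM\chi_{-t}$ gives the same data as the zero signal and has $|x(t)|^2=E_\sM(-t)\|x\|_2^2$. So the least $n$ is $\Nmax$, and Theorem~\ref{thm:main} applies.
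\end{proof}

\subsection{Questions}

\begin{question}
For fixed $\eps$, does $\Nmax-(1-\eps)c$ approach a constant as $c\to\infty$, up to the rounding forced by integrality?
\end{question}

\begin{question}
What replaces $\Lambda$ when $\sA$ and $\sB$ are smooth domains in $\R^d$?
\end{question}

\appendix

\section{Proof of Theorem~\ref{thm:group}}\label{app:group}

The map $\xi\mapsto\chi_\xi\in L_2(\sA)$ is continuous, so we may assume that $\sB$ is compact. If $\sup_\sB E_\sM\le\eps$, then Parseval's identity, applied to an orthonormal basis of $\sM$, gives
\[
\dim\sM=\int_{\widehat\sG}\|P_\sM\chi_\xi\|^2\,d\xi\ge(1-\eps)|\sA||\sB| .
\]

For the upper bound, fix $\theta\in(1-\eps,1)$ and $\gamma\in(0,1)$. Choose an open set $\sB'\supset\sB$ with $|\sB'|\le|\sB|+\gamma$, and a compact symmetric neighborhood $\sY$ of $0$ with $\sB+\sY+\sY\subset\sB'$. Let $\varphi=|\mathcal F^{-1}1_\sY|^2/|\sY|$. Then $\int\varphi=1$ and $0\le\widehat\varphi\le1_{\sY+\sY}$. For $\sF\subset\sG$ of finite measure, put
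\[
D(\sF)=\int_\sG\varphi(g)\,|\sF\setminus(\sF+g)|\,dg .
\]
For $\xi\in\sB$ we have
\[
\langle\mathcal O_{\sF,\sB'}\chi_\xi,\chi_\xi\rangle\ge\int\widehat\varphi\,|\widehat{1_\sF}|^2=|\sF|-D(\sF).
\]
Let $\sM$ be spanned by the eigenfunctions of $\mathcal O_{\sF,\sB'}$ with eigenvalue at least $1-\gamma$. If $\sF\subset\sA$, it follows that
\[
\dim\sM\le\frac{|\sF||\sB'|}{1-\gamma},\qquad |\sA|\sup_\sB E_\sM\le|\sA|-|\sF|+\frac{D(\sF)}\gamma .
\]
It therefore suffices to find $\sF_k\subset\sA_k$ with $|\sF_k|/|\sA_k|\to\theta$ and $D(\sF_k)/|\sA_k|\to0$, and then to let $\gamma\to0$ and $\theta\to1-\eps$.

Dominated convergence gives $D(\sA_k)/|\sA_k|\to0$. Since $|\sA_k|=\int|\sA_k\cap(\sA_k+g)|/|\sA_k|\,dg$ and $|\sG|=\infty$, Fatou's lemma gives $|\sA_k|\to\infty$. Put $\sH_k=\sA_{l(k)}$, where $l(k)\to\infty$ so slowly that $|\sH_k|/|\sA_k|\to0$. Take a Poisson process on $\sG$ of intensity $\log(1/\theta)/|\sH_k|$. Form $\sF_k$ by deleting from $\sA_k$ the translates of $\sH_k$ by the Poisson points.

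Each point of $\sA_k$ survives with probability $\theta$. The survival indicators of $a$ and $a'$ have covariance $\theta^{2-y}-\theta^2\le y$, where $y=|\sH_k\cap(\sH_k+a-a')|/|\sH_k|$. Hence $|\sF_k|$ has mean $\theta|\sA_k|$ and variance at most $|\sA_k||\sH_k|=o(|\sA_k|^2)$.

If $a\in\sF_k$ and $a-g\notin\sF_k$, then either $a-g\notin\sA_k$ or a Poisson point lies in $(a-g-\sH_k)\setminus(a-\sH_k)$. Thus
\[
\operatorname{E}D(\sF_k)\le D(\sA_k)+\log(1/\theta)\,|\sA_k|\,\frac{D(\sH_k)}{|\sH_k|}=o(|\sA_k|).
\]
The inequalities of Chebyshev and Markov now provide the required sets. \qed

\section{Dimension Bounds from a Weighted Quadrature}\label{app:weight}

We work in discrete time and rescale frequency to $x=Nf\in\TN=\R/N\Z$. The band becomes $\sI=[-c/2,c/2]$, and we regard $E_\sM$ as a function of $x$. For points of $\TN$, $|x-y|$ is the distance on this circle. For an arc $\sS$, let $r_\sS(x)$ be the distance from $x$ to $\sS^c=\TN\setminus\sS$.

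Let $\sP$ be the span of $\omega(kx/N)$, $0\le k<N$, with $\|p\|^2=\int_{\TN}|p|^2$. For $\sM\subset\C^N$, the functions $x\mapsto\langle\ve_{x/N},\boldsymbol a\rangle$ with $\boldsymbol a\perp\sM$ form a subspace $\sV_\sM\subset\sP$. It has dimension $N-\dim\sM$, and
\begin{equation}\label{eq:dual}
E_\sM(x)=\sup\{|p(x)|^2:\ p\in\sV_\sM,\ \|p\|\le1\}.
\end{equation}

The first lemma is the classical Bernstein--Szeg\H o formula in the form we need.

\begin{lem}\label{lem:BS}
Let $\tau>0$ be a linear combination of $\omega(kx/N)$, $|k|\le N$. Put $w=-\log\tau$, extended periodically, and
\begin{equation}\label{eq:rho}
\rho(x)=1+\frac1{2\pi^2}\,\mathrm{p.v.}\!\int_\R\frac{w(x)-w(y)}{(x-y)^2}\,dy .
\end{equation}
Then $\rho>0$ and $\int_{\TN}\rho=N$. If $\phi'=\rho$, the reproducing kernel $K$ of $\tau^{-1/2}\sP\subset L_2(\TN)$ satisfies
\[
K(x,x)=\rho(x),\qquad |K(x,y)|=\Big|\frac{\sin\pi(\phi(x)-\phi(y))}{N\sin(\pi(x-y)/N)}\Big|\le\frac1{2|x-y|}.
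\]
\end{lem}

\begin{proof}
By the Fej\'er--Riesz theorem, $\tau=|q(z)|^2$ with $z=\omega(x/N)$, where $q$ is a polynomial of degree at most $N$ with no zeros in $|z|\le1$. Then $U(z)=z^N\overline{q(1/\bar z)}/q(z)$ is a Blaschke product of degree $N$. Its model space $H^2\ominus UH^2$ equals $\sP/q$ and has kernel
\[
\frac{1-U(z)\overline{U(z')}}{N(1-z\overline{z'})}.
\]
This space differs from $\tau^{-1/2}\sP$ by a unimodular factor. On the circle $U=\omega(\phi)$ with $\phi=x-\pi^{-1}\arg q$, and $\arg q$ is a conjugate function of $-w/2$. The conjugate function of a smooth periodic $u$ has derivative $\pi^{-1}\,\mathrm{p.v.}\!\int_\R(u(x)-u(y))(x-y)^{-2}dy$. Hence $\phi'=\rho$, and the assertions follow from the kernel formula.
\end{proof}

For $0<\eps<\frac12$ and $\eps\le\delta\le1$, define
\[
\eta(r)=\min(\eps r,\delta),\qquad
\Lambda(\eps,\delta)=\frac1{\pi^2}\int_L^{\max(c,L)}\log\frac1{\eta(r)}\,\frac{dr}r .
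\]
Thus $\Lambda=\Lambda(\eps,1)$. The parameter $\delta$ is needed only for Theorem~\ref{thm:slep}.

\begin{lem}\label{lem:weight}
There is a number $R=R(\eps)\in[L,CL]$ with the following property. For every arc $\sS$ of length $s<N$ with $c\le s\le c+4R$, there is a weight $\tau$ as in Lemma~\ref{lem:BS} such that $\eps\le\tau\le1$ and, with $r=r_\sS(x)$,
\begin{enumerate}
\item[(a)] $\tau\ge\frac12\eta(\max(r,1))$ everywhere, and $\tau\le2\eta(r)$ where $r\ge2R$;
\item[(b)] $\tau\ge\frac12$ and $\frac12\le\rho\le2$ outside $\sS$;
\item[(c)] $\int_\sS\rho=c+\Lambda(\eps,\delta)+O(L)$;
\item[(d)] $\int_{\TN}(1-\tau)\le2/\eps$ if $\delta=1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=\lceil2L\rceil\ge4$ and $R=C_0m$, where the absolute constant $C_0\ge3$ is chosen below. Let $\psi$ be the probability density on $\R$ proportional to $\big(\sin(\pi u/m)/(\pi u/m)\big)^{2m}$. Its Fourier transform is supported in $[-1,1]$. The unnormalized function is at least $1-u^2$ on $[-1,1]$, so its integral exceeds $1$ and $\psi(u)\le(m/(\pi|u|))^{2m}$. Since $\pi^{-2m}\le\eps/4$, we get
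\begin{equation}\label{eq:tail}
\int|u|\,\psi(u)\,du\le2m,\qquad\int_{|u|\ge d}\psi\le\frac{\eps m}{2d}\quad(d\ge m).
\end{equation}

Let $t(x)=\eta(r)$ where $r\ge R$, and $t(x)=1$ elsewhere. Extend $t$ periodically and set $\tau=t*\psi$. Then $\tau$ has the required frequencies, $\eps\le\tau\le1$, and $0\le w\le L$. Bernstein's inequality gives $|\tau'|\le2\pi$ and $|\tau''|\le4\pi^2$. Property (d) holds because $\int(1-\tau)=\int(1-t)$ and, for $\delta=1$, we have $t<1$ only where $0<r<1/\eps$.

\emph{Proof of (a).} We have $|\eta(r')-\eta(r)|\le\eta(r)|r'-r|/r$. For $r\ge2R$, split the convolution at $|u|=r/2$ and use \eqref{eq:tail} and $\eps\le\eta(r)$. This gives
\begin{equation}\label{eq:inside}
\Big|\frac{\tau(x)}{\eta(r)}-1\Big|\le\frac{3m}r\le\frac12 .
\end{equation}
For $r<2R$, use $\tau\ge\eta(R)\ge\frac12\eta(2R)$.

\emph{Proof of (b).} If $r\le R/2$, then $t=1$ within distance $R/2$ of $x$, so $1-\tau\le1/(2C_0)$. At such points $\tau\ge\frac12$, $w\le1/C_0$, and $|w''|$ is bounded by an absolute constant. For $x\notin\sS$, write \eqref{eq:rho} in terms of $2w(x)-w(x+u)-w(x-u)$. With absolute constants that do not depend on $C_0$, we obtain
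\[
|\rho(x)-1|\le C\int_0^{R/2}\min\Big(1,\frac1{C_0u^2}\Big)du+\frac{CL}R\le CC_0^{-1/2}.
\]
Fix $C_0$ so that this is at most $\frac12$.

\emph{Proof of (c).} Let $\kappa(u)=(2\pi^2)^{-1}\sum_{n\in\Z}(u+nN)^{-2}$, so that $\kappa(x-y)\le C|x-y|^{-2}$ on $\TN$. By antisymmetry, the pairs in $\sS\times\sS$ cancel when \eqref{eq:rho} is integrated. Hence
\[
\int_\sS\rho=s+\int_\sS\int_{\sS^c}\kappa(x-y)\,(w(x)-w(y))\,dy\,dx .
\]
Put $b(x)=\int_{\sS^c}\kappa(x-y)\,dy$, which is at most $C/r$. We split the double integral into three ranges.
\begin{itemize}
\item If $r\le R/2$, then $\tau\ge\frac12$ at both $x$ and $y$, so $|w(x)-w(y)|\le C\min(1,|x-y|)$. The contribution is $O(\log R)$.
\item If $R/2<r<2R$, the contribution is at most $CL\int_{R/2}^{2R}dr/r=O(L)$ in absolute value.
\item If $r\ge2R$, then \eqref{eq:inside} gives $w(x)=\log(1/\eta(r))+O(m/r)$, and the error term contributes $O(1)$. If $y\notin\sS$ lies at distance $v$ from $\sS$, then $w(y)\le m/(R+v)$ by \eqref{eq:tail}. So the term $w(y)$ contributes at most $C\int_0^\infty m(R+v)^{-2}dv=O(1)$.
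\end{itemize}
Therefore
\[
\int_\sS\rho=c+\int_{\{r\ge2R\}}b(x)\log\frac1{\eta(r)}\,dx+O(L).
\]
If $c\le CR$, both the last integral and $\Lambda(\eps,\delta)$ are $O(L)$. We may therefore assume that $c/R$ is large. Since $W\le W_0$, we then have $s\le2c$ and $N-s\ge c/C$.

Lift $\sS^c$ to $\R$. Its component nearest to $x$ contributes $(2\pi^2)^{-1}\big(r^{-1}-(r+N-s)^{-1}\big)$ to $b(x)$, and all other components are at distance at least $s/2$. Thus $b(x)=(2\pi^2r)^{-1}+O(1/c)$. Counting both halves of $\sS$, the last integral equals
\[
\frac1{\pi^2}\int_{2R}^{s/2}\log\frac1{\eta(r)}\,\frac{dr}r+O(L).
\]
This is $\Lambda(\eps,\delta)+O(L)$, because the limits of integration differ from $L$ and $c$ by bounded factors.
\end{proof}

This weight gives both a lower and an upper bound on the dimension.

\begin{prop}\label{prop:low}
Let $\tau$ be the weight of Lemma~\ref{lem:weight} for $\sS=\sI$. Every subspace $\sM\subset\C^N$ satisfies
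\[
\dim\sM\ge c+\Lambda(\eps,\delta)-\int_\sI\frac{E_\sM}\tau-CL .
\]
\end{prop}

\begin{proof}
Let $k(x)$ be the diagonal of the reproducing kernel of $\tau^{-1/2}\sV_\sM$. Its integral is $N-\dim\sM$, and $k\le\rho$ by inclusion. Since $\tau\le1$, we have $\int|p|^2/\tau\ge\|p\|^2$, so \eqref{eq:dual} also gives $k\le E_\sM/\tau$. Use the first bound off $\sI$ and the second on $\sI$:
\[
N-\dim\sM\le N-\int_\sI\rho+\int_\sI\frac{E_\sM}\tau .
\]
Now apply (c).
\end{proof}

\begin{prop}\label{prop:up}
There is a subspace $\sM$, spanned by at most $c+\Lambda(\eps,\delta)+CL$ vectors $\ve_{x_j/N}$ with $|x_j|\le c/2+2R$, such that
\[
E_\sM(x)\le C\min\Big(\eps,\frac\delta{1+r_\sI(x)}\Big)\qquad(x\in\sI).
\]
\end{prop}

\begin{proof}
If $c+4R\ge N$, take the full DFT basis. Otherwise apply Lemma~\ref{lem:weight} to $\sS=[-c/2-2R,\,c/2+2R]$. There are exactly $N$ points $x_j\in\TN$ with $\phi(x_j)\in\Z$. By Lemma~\ref{lem:BS}, the functions $K(\cdot,x_j)/\sqrt{\rho(x_j)}$ form an orthonormal basis of $\tau^{-1/2}\sP$. Let $\sM$ be spanned by the $\ve_{x_j/N}$ with $x_j\in\sS$. There are at most $1+\int_\sS\rho$ of these, so (c) bounds their number.

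Every $p\in\sV_\sM$ vanishes at the nodes in $\sS$. Expanding $\tau^{-1/2}p$ in the basis and applying the Cauchy--Schwarz inequality gives
\[
\frac{|p(x)|^2}{\tau(x)}\le\Big(\sum_{x_j\notin\sS}\frac{|p(x_j)|^2}{\tau(x_j)\rho(x_j)}\Big)\Big(\sum_{x_j\notin\sS}\frac{|K(x,x_j)|^2}{\rho(x_j)}\Big).
\]
By (b), the nodes outside $\sS$ are $\frac12$-separated. The first factor is then at most $12\|p\|^2$, by (b) and the large sieve. For $x\in\sI$ we have $r:=r_\sS(x)=r_\sI(x)+2R$, and the second factor is at most $C/r$. By (a) and \eqref{eq:dual}, $E_\sM(x)\le C\eta(r)/r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We treat discrete time first. By \eqref{eq:Lambda}, $\Lambda$ is nondecreasing in $c$, and dividing $\eps$ by a constant increases $\Lambda$ by at most $O(L)$.

\subsection{The lower bound}

Take $\delta=1$ in Proposition~\ref{prop:low}, and write $1/\tau=1+(1-\tau)/\tau$. Where $r_\sI\ge1/\eps$, use $\tau\ge\frac12$ and (d). Elsewhere use (a). This gives
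\[
\int_\sI\frac1\tau\le c+\frac4\eps+\frac4\eps\int_0^{1/\eps}\frac{dr}{\max(r,1)}\le c+\frac{8L}\eps .
\]
If $E_\sM\le\eps$ on $\sI$, it follows that $\dim\sM\ge(1-\eps)c+\Lambda-CL$.

\subsection{The upper bound when $\eps c$ is bounded}

Apply Proposition~\ref{prop:up} with $\delta=1$ and with $\eps$ divided by a large constant. This proves the assertion about spans of characters for all $c$ and $\eps$. It also proves the upper bound in \eqref{eq:main} whenever $\eps c$ is at most a constant.

\subsection{The upper bound when $\eps c$ is large}

We need a subspace that contains the in-band DFT vectors.

\begin{lem}\label{lem:dft}
If $\eps c$ exceeds a constant depending only on $W_0$, there is a subspace $\sM\subset\C^N$ of dimension at most $c+\Lambda+CL$ that contains $\ve_{j/N}$ for all integers $|j|\le c/2$ and has $E_\sM\le C\eps$ on $\sI$.
\end{lem}

\begin{proof}
We may assume that $L\le1/\eps\le\frac18\min(c,N-c)$. Put $x_0=c/2+L$, and include in $\sM$ all $\ve_{j/N}$ with $|j|\le x_0+L$. In the orthonormal DFT basis, the coefficient of $\ve_{x/N}/\sqrt N$ at index $j$ is
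\[
\frac{\omega(x)-1}{N\big(\omega((x-j)/N)-1\big)}=\frac{\sigma(x)\,\omega(j/(2N))}{N\sin(\pi(j-x)/N)},\qquad|\sigma(x)|\le1 .
\]
So the indices at distance at least $1/\eps$ from $x$ carry energy at most $C\eps$. For $x\in[0,c/2]$, it only remains to treat $x=x_0-u$ and $j=x_0+v$ with $L\le u,v\le1/\eps$.

Put $u'=(N/\pi)\tan(\pi u/N)\in[u,2u]$, and define $v'$ in the same way. By the addition formula for the sine, the coefficient equals $1/(u'+v')$ times a bounded function of $u$ and a bounded function of $v$. Take $n=\lfloor\Lambda/2\rfloor+1$, so that $2\pi\sqrt n\ge\log\frac1{\eps L}$. With $a_k$ from \eqref{eq:gan}, let
\[
Q(t)=\prod_{k=1}^n\frac{L-a_kt}{L+a_kt}.
\]
Taking $s=L/t$ in \eqref{eq:gan} gives $|Q(t)|\le C(\eps t)^{1/4}$ for $t\ge L$. Now write
\[
\frac1{u'+v'}=\frac{1-Q(u')Q(v')}{u'+v'}+\frac{Q(u')Q(v')}{u'+v'} .
\]
The numerator of the rational function $1-Q(u')Q(v')$ vanishes at $v'=-u'$. Hence the first term is a polynomial in $v'$ of degree less than $n$, divided by $\prod_k(L+a_kv')$. Its contribution lies in a fixed space of dimension at most $n$, which we add to $\sM$. The second term has energy at most
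\[
C\eps\sum_v\frac{\sqrt{uv}}{(u+v)^2}\le C\eps .
\]
Adding the complex conjugate space handles $x\in[-c/2,0]$.
\end{proof}

To save $\eps c$ dimensions, we discard $h=\lfloor\eps N\rfloor$ coordinates after a smooth rotation. Put $N'=N-h$. For large $\eps c$ we have
\[
3\le h\le N',\qquad h\ge\eps N/2,\qquad c/2\le2N'W\le(1-\eps)c+1 .
\]
Write $\ve'_f$ for the sinusoid of length $N'$. Apply Lemma~\ref{lem:dft} in $\C^{N'}$, with $\eps$ divided by a large constant. We obtain a subspace $\sM'$ of dimension at most $(1-\eps)c+\Lambda+CL$. It contains every $\ve'_{j/N'}$ with $|j/N'|\le W$, and
\begin{equation}\label{eq:short}
\operatorname{dist}(\ve'_f,\sM')\le\sqrt h/2\qquad(|f|\le W).
\end{equation}

\emph{The rotation.} For $0\le k\le h$, let
\[
\mu_k=-e^{3\pi ik/h}\sin\frac{\pi k}{2h},\qquad\nu_k=\cos\frac{\pi k}{2h}.
\]
Then $\mu_0=\nu_h=0$ and $\mu_h=\nu_0=1$. Also $\sum_{k<h}\mu_k\nu_k=0$, since $\mu_k\nu_k$ is a constant multiple of $\omega(2k/h)-\omega(k/h)$. For each $k<h$, apply the unitary matrix $\left(\begin{smallmatrix}\mu_k&\nu_k\\ \nu_k&-\bar\mu_k\end{smallmatrix}\right)$ to coordinates $k$ and $k+N'$. With $\zeta=\omega(fN')$, the vector $\ve_f$ becomes $(\vy_f,\vz_f)\in\C^{N'}\oplus\C^h$, where
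\[
\vy_f[k]=\omega(fk)(\mu_k+\nu_k\zeta),\qquad\vz_f[k]=\omega(fk)(\nu_k-\bar\mu_k\zeta)\qquad(k<h),
\]
and $\vy_f[k]=\omega(fk)$ for $h\le k<N'$. The vanishing sum gives $\|\vz_f\|^2=h$ for every $f$.

We will add $O(1)$ vectors to $\sM'\oplus\{0\}$ so that the squared error is at most $h\le\eps N$ throughout the band. Let $\Delta=W-|f|$. We treat $f\ge0$; for $f<0$, replace $W$ by $-W$ in the added vectors and change the sign of $\Delta$ in the exponentials.

\emph{Frequencies away from the edge.} Suppose that $h\Delta\ge1$. Let $(b_k)$ be the sequence
\[
(\mu_0,\dots,\mu_{h-1},1,\dots,1,\nu_0,\dots,\nu_{h-1})
\]
of length $N$, extended by zero. Then $\langle\vy_f,\ve'_{j/N'}\rangle=\sum_kb_k\,\omega(k(f-j/N'))$. The second differences of $(b_k)$ have $\ell_1$ norm $O(1/h)$. So this inner product is $O(h^{-1}d^{-2})$, where $d$ is the distance from $f$ to $j/N'$ modulo $1$. Summing over the out-of-band indices, for which $d\ge\Delta\ge1/N'$, gives
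\begin{equation}\label{eq:loss}
\operatorname{dist}(\vy_f,\sM')^2\le\frac C{h^2\Delta^3}.
\end{equation}

Next add the vector $(0,\vz)$, where $\vz[k]=(1-k/h)\,\omega(Wk)$ and $\|\vz\|^2\le h$. With $\lambda=\omega(-\Delta)$, we have $\langle\vz_f,\vz\rangle=\sum_{k\ge0}d_k\lambda^k$, where $d_k=(1-k/h)(\nu_k-\bar\mu_k\zeta)$ for $k\le h$ and $d_k=0$ afterwards. Here $d_0=1$, $d_1-d_0=O(1/h)$, and $\sum_{k\ge2}|d_k-2d_{k-1}+d_{k-2}|=O(1/h)$. Hence
\[
(1-\lambda)^2\langle\vz_f,\vz\rangle=(1-\lambda)+O(1/h).
\]
Since $4\Delta\le|1-\lambda|\le2\pi\Delta$, we get $|\langle\vz_f,\vz\rangle|\ge1/(4\pi\Delta)$ when $h\Delta$ is large. Together with \eqref{eq:loss}, this bounds the total squared error by
\[
\frac C{h^2\Delta^3}+h-\frac1{16\pi^2h\Delta^2}.
\]
This is at most $h$ once $h\Delta\ge C_1$, for an absolute constant $C_1$.

\emph{Frequencies near the edge.} Suppose that $h\Delta<C_1$. The vector $(\vy_f-\ve'_f,\vz_f)$ has norm at most $4\sqrt h$. Its only nonzero entries are
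\[
\omega(fk)(\mu_k-1+\nu_k\zeta)\quad\text{and}\quad\omega(fk)(\nu_k-\bar\mu_k\zeta),\qquad k<h .
\]
Write $\omega(fk)=\omega(Wk)\omega(-\Delta k)$. Replace the second factor by its Taylor polynomial of degree less than $n_0$, where $(2\pi C_1)^{n_0}/n_0!\le\frac18$. This moves the vector by at most $\sqrt h/2$, into a fixed space of dimension at most $2n_0$. Add that space. By \eqref{eq:short}, the total error is at most $\sqrt h$.

Undoing the rotation completes the proof in discrete time.

\subsection{Continuous time}

After translation, modulation and scaling, $\sA=[0,1]$ and $\sB=[-c/2,c/2]$. Identify $\C^N$ isometrically with the step functions on $N$ equal subintervals, and take $W=c/(2N)\le\frac14$. For $x\in\sB$, the vector $\ve_{x/N}/\sqrt N$ is within $\pi c/N$ of $\chi_x$. Projecting a subspace onto the step functions increases neither its dimension nor its distance from any step function. So, for large $N$, the continuous value of $\Nmax$ lies between the discrete values at tolerances $(\sqrt\eps\pm\pi c/N)^2$. Letting $N\to\infty$ proves \eqref{eq:main}.

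For the last assertion, fix $c$ and $\eps$. The bounds on $\tau$ and its derivatives show that $w$ and $w''$, and hence $\rho$, are bounded uniformly in $N$. The nodes of Proposition~\ref{prop:up} therefore stay separated and lie in a fixed interval. Along a subsequence their number is constant and they converge to distinct points. The limiting characters are linearly independent, so the projections converge and the error bound passes to the limit. \qed

\section{Proof of Theorem~\ref{thm:slep}}\label{app:slep}

The second limit follows from Theorem~\ref{thm:main}. Put $\ell=\log c$, and allow constants to depend on the fixed exponents. In the notation of Appendix~\ref{app:weight}, let
\[
\Sigma_n=\int_\sI E_{\sU_n},\qquad n(\Sigma)=\min\{n:\Sigma_n\le\Sigma\}.
\]

\emph{The average error.} We claim that if $\Sigma\le1$ and $\Sigma=c^{-\beta+o(1)}$ with $\beta\ge0$, then
\begin{equation}\label{eq:mean}
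n(\Sigma)=c+(\beta+o(1))\,\ell^2/\pi^2 .
\end{equation}
This is a Landau--Widom type estimate (compare \cite{LW,BK}), and we derive it from the two propositions with both parameters equal to $\delta$. If $\delta=c^{-\beta+o(1)}<\frac12$, then $L=O(\ell)$ and $\Lambda(\delta,\delta)=(\beta+o(1))\ell^2/\pi^2$. Proposition~\ref{prop:low} with $\delta=\Sigma/3$ gives the lower bound, since $\tau\ge\delta$. Proposition~\ref{prop:up} with $\delta=\Sigma/(C\ell)$ gives a subspace with $\int_\sI E_\sM\le\Sigma$, and mean-squared optimality gives the upper bound. Since $\Nav=n(\eps c)$, the first limit follows.

\emph{Upper bound for $\Nsl$.} Let $\alpha>0$ and $\eps=c^{-\alpha}$. Take $p\in\sV_{\sU_n}$ with $\|p\|=1$. Then $\int_\sI|p|^2\le\Sigma_n$ by \eqref{eq:dual}, and $|p^{(k)}|\le(2\pi)^k$ for all $k$. Given $x\in\sI$, choose a unit interval in $\sI$ containing $x$. On it, $p$ is within $(2\pi)^k/k!$ of its Taylor polynomial at $x$ of degree less than $k$. By the Legendre expansion, the maximum of that polynomial on the interval is at most $k$ times its $L_2$ norm there. Hence
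\[
|p(x)|\le k\big(\sqrt{\Sigma_n}+(2\pi)^k/k!\big).
\]
For $k=\lceil\ell\rceil$, the last term decays faster than any power of $c$. Thus $\Nsl\le n(\eps/(4k^2))$ for large $c$, and \eqref{eq:mean} gives $\Nsl\le c+(\alpha+o(1))\ell^2/\pi^2$.

\emph{Lower bound for $\Nsl$.} Fix $\beta$ with $\max(0,\alpha-1)<\beta<\alpha$. Put $\delta=c^{-\beta}$ and $n=n(\delta)$, and suppose that $\Nsl\le n$ for arbitrarily large $c$. The Slepian subspaces are nested, so $E_{\sU_n}\le\eps$ on $\sI$. We also have $\int_\sI E_{\sU_n}\le\delta$. For the weight with parameters $(\eps,\delta)$, property (a) gives
\[
\int_\sI\frac{E_{\sU_n}}\tau\le2\int_\sI E_{\sU_n}\Big(\frac1{\eps\max(r_\sI,1)}+\frac1\delta\Big)=O(\ell).
\]
Apply Proposition~\ref{prop:low} and substitute $r=c^y$ in $\Lambda(\eps,\delta)$:
\[
n-c\ge\frac{\ell^2}{\pi^2}\Big(\int_0^1\max(\alpha-y,\beta)\,dy+o(1)\Big)
=\frac{\ell^2}{\pi^2}\Big(\beta+\frac{(\alpha-\beta)^2}2+o(1)\Big).
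\]
This contradicts \eqref{eq:mean}. Hence $\Nsl>n(c^{-\beta})$ for all large $c$. Using \eqref{eq:mean} and letting $\beta\to\alpha$ proves the third limit. \qed

\end{document}
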